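\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cl}{\boldsymbol{c}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{Tight bounds on the number of isotone Galois connections needed to
  parameterize closure structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
  We study the rank of a system of isotone Galois connections, i.e., the
  least number of non-identity connections which define the same
  parameterized closure operators. For $n$ attributes graded in a fixed
  lattice with $q \geq 2$ elements, we prove that the largest rank is
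  $\Theta(q^{2n}/\sqrt{n})$ and that commutative monoids attain this order.
  If the degrees form a fixed chain with $q \geq 3$ elements, the largest
  rank is $\Theta(\rho^n/\sqrt{n})$ for integral systems and
  $\Theta(\sigma^n/\sqrt{n})$ for systems which form complete commutative
  integral residuated lattices, where $\rho = \binom{q}{2}+1$ and
  $\sigma = \lfloor (q-1)^2/4\rfloor+2$. The last bound rests on an analog,
  for maps on a chain, of Schur's theorem on commuting matrices.
\end{abstract}

\section{Introduction}
This paper is concerned with the size of parameterizations of closure
operators. Fuzzy closure operators have been parameterized by
filters~\cite{Be} and by linguistic hedges~\cite{BeFuVy}.
Vychodil~\cite{Vy:Par,Vy:Clo} proposed to use an arbitrary system $S$ of
isotone Galois connections as the parameter. Filters and idempotent hedges are
special cases, and the basic theory carries over. On a finite lattice, the
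$S$-closure operators are the consequence operators of an Armstrong-style
inference system with one additional rule for each connection in $S$.

Different systems may define the same closure operators, and the smaller
system then gives the simpler logic. Two results of~\cite{Vy:Clo} suggest that
small systems might be available in general. First, rules are needed only for
generators, because they yield the closure operators of the whole generated
monoid \cite[Theorem~7]{Vy:Clo}. Second, the system induced by an idempotent
hedge, whose size does not depend on the number of attributes, is a complete
residuated lattice \cite[Theorem~25]{Vy:Clo}. One may hope that this algebraic
structure is what keeps a parameterization small.

We determine how far such reductions can go. The \emph{rank} of $S$ is the
least number of non-identity connections in a system which has the same
closure operators as $S$. The connections of that system are arbitrary and
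need not be composed from those in $S$. Let $L$ be a fixed lattice of $q$
truth degrees and let $n \to \infty$. The largest rank of a parameterization
of $L^n$ is as follows.
\begin{enumerate}
\item For any finite $L$ with $q \geq 2$, it is $\Theta(q^{2n}/\sqrt{n})$.
  The order remains the same for commutative monoids of connections.
\item For a chain with $q \geq 3$ and integral parameterizations, i.e., those
  whose lower adjoints are subdiagonal, it is $\Theta(\rho^n/\sqrt{n})$ with
  $\rho = \binom{q}{2}+1$.
\item For a chain with $q \geq 3$ and parameterizations which are complete
  (commutative integral) residuated lattices, it is
  $\Theta(\sigma^n/\sqrt{n})$ with $\sigma = \lfloor (q-1)^2/4\rfloor+2$.
\end{enumerate}
For a five-element chain, the three bases are $25$, $11$, and $6$, while the
rank of a hedge is less than $5$ for every $n$. We also show that the largest
rank over all lattices with $M$ elements is $M^2/4-O(M)$, and that $n$ crisp
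attributes admit $2^{\Theta(4^n/\sqrt{n})}$ inequivalent parameterizations.

We are not aware of earlier bounds on the rank. The operators themselves are
also known as structural closure operators on quantale
modules~\cite{GaTs,Ru}, and on finite lattices they correspond to congruences
of semilattices with operators~\cite{AdNa}. Our upper bounds use an estimate
for products of ordered sets. For closure systems on a set, the estimate
follows from Kleitman's theorem on union-free families~\cite{Kl}, and our
proof of the general form adapts the edge count which Karpas~\cite{Ka} applied
to union-closed families. The constant $\sigma$ comes from an analog of
Schur's theorem~\cite{Sch}, according to which a commutative algebra of
complex $q \times q$ matrices has dimension at most $\lfloor q^2/4\rfloor+1$.

Section~\ref{sec:prelim} fixes notation and proves two counting lemmas.
Section~\ref{sec:rank} introduces the rank and the tools for bounding it.
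General parameterizations are treated in Section~\ref{sec:general} and
integral ones in Section~\ref{sec:integral}. Section~\ref{sec:concl} lists
what remains open.

\section{Preliminaries}\label{sec:prelim}
All ordered sets in the paper are finite. The least and greatest elements of a
lattice are written $\bot$ and $\top$. Tuples and maps are ordered by $\leq$
pointwise. Constants implied by $O$, $\Omega$, and $\Theta$ may depend on the
lattice of degrees but not on the number of attributes.

\subsection{Parameterized closure structures}
Let $P$ be a lattice. An isotone Galois connection in $P$ is a pair
$\langle f,g\rangle$ of maps on $P$ such that $f(x) \leq y$ iff $x \leq g(y)$.
The pair is determined by its upper adjoint $g$, and the upper adjoints are
exactly the maps which preserve $\wedge$ and $\top$. We work with upper
adjoints only and call them \emph{connections}. For example, take chains
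$\bot = u_0 \leq \cdots \leq u_k = \top$ and $v_0 \leq \cdots \leq v_k = \top$
in $P$, and send $x$ to $v_j$, where $j$ is the largest index with
$u_j \leq x$. The index of $x \wedge y$ is the smaller of the indices of $x$
and $y$, so this map is a connection. We call it the \emph{step map} with
thresholds $u_j$ and values $v_j$.

A \emph{parameterization} of $P$ is a set $S$ of connections which contains
the identity $\one$. A closure operator $\cl$ on $P$ is an
\emph{$S$-closure operator}~\cite{Vy:Clo} if
$\cl(g(\cl(x))) \leq g(\cl(x))$ for all $x \in P$ and $g \in S$. Equivalently,
its fixed points form an \emph{$S$-closure system}, i.e., a subset of $P$
which is closed under arbitrary infima and under all $g \in S$.

We call $S$ \emph{commutative} if its members commute under composition, and
\emph{integral} if $g(x) \geq x$ for all $g \in S$ and $x \in P$.
In~\cite{Vy:Clo}, connections are ordered by their lower adjoints. That order,
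written $\leqslant$, is the reverse of the pointwise order of upper adjoints.
Thus, $S$ is integral iff $\one$ is its $\leqslant$-greatest element.

\subsection{Products of ordered sets}
Let $\Gamma$ be an ordered set with $p \geq 2$ elements. A \emph{weight} on
$\Gamma$ is a bijection $w\colon \Gamma \to \{0,\ldots,p-1\}$ such that $x<y$
implies $w(x)<w(y)$. Any linear extension provides one. For $x \in \Gamma^m$,
we put $w(x) = \sum_i w(x_i)$. Again, $x<y$ implies $w(x)<w(y)$.

\begin{lemma}\label{le:levels}
  Let $N_d$ be the number of tuples of weight $d$ in $\Gamma^m$, $m \geq 1$.
  Then,
  \[
    \max_d N_d \geq \frac{p^{m-1}}{4\sqrt{m}}
    \qquad\text{and}\qquad
    \sum_d N_d^2 \geq \frac{3p^{2m-1}}{16\sqrt{m}}.
  \]
\end{lemma}
\begin{proof}
  The weight of a uniformly random tuple has variance at most $p^2m/4$. By
  Chebyshev's inequality, at least $3p^m/4$ tuples have weights within
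  $p\sqrt{m}$ of the mean. There are at most $3p\sqrt{m}$ such weights. The
  two bounds follow by averaging and by the Cauchy--Schwarz inequality.
\end{proof}

In a product $\Gamma = \Gamma_1 \times \cdots \times \Gamma_n$, an upper cover
of $x$ differs from $x$ in a single coordinate, which we call its
\emph{direction}.

\begin{lemma}\label{le:thin}
  Let each of $\Gamma_1,\ldots,\Gamma_n$ have at most $p$ elements and not be
  an antichain. Let $F \subseteq \Gamma = \prod_i \Gamma_i$. Call
  $x \in \Gamma$ \emph{thin for $F$} if the upper covers of $x$ which belong
  to $F$ have at most $p$ distinct directions. If every $x \notin F$ is thin
  for $F$, then at most $8p^2|\Gamma|/\sqrt{n}$ elements of $F$ are thin
  for~$F$.
\end{lemma}
\begin{proof}
  We may assume $n \geq 4p^2$, since otherwise the bound exceeds $|\Gamma|$.
  Let $e^+$ count the covering pairs $x \prec y$ with $x \in F$ and
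  $y \notin F$, and let $e^-$ count those with $x \notin F$ and $y \in F$. The
  assumption gives $e^- \leq p^2|\Gamma|$.

  Let $\Delta(x)$ be the number of upper covers of $x$ minus the number of its
  lower covers. Then, $e^+ - e^- = \sum_{x \in F}\Delta(x)$. For uniformly
  random $x \in \Gamma$, the value $\Delta(x)$ is a sum of $n$ independent
  terms, each of mean zero and absolute value at most $p$. Hence, the mean of
  $|\Delta(x)|$ is at most $p\sqrt{n}$, and
  \[
    e^+ \leq (p^2 + p\sqrt{n})\,|\Gamma|.
  \]
  The number of indices $i$ such that $x_i$ is not maximal in $\Gamma_i$ has
  mean $\mu \geq n/p$ and variance at most $\mu$. By Chebyshev's inequality,
  it is smaller than $n/(2p)$ for at most $4p|\Gamma|/n$ elements $x$. Every
  other thin element of $F$ contributes at least $n/(2p)-p \geq n/(4p)$ pairs
  to $e^+$. The number of thin elements of $F$ is therefore at most
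  $(4p/n)(1+p^2+p\sqrt{n})|\Gamma|$. It remains to note that
  $1+p^2 \leq p\sqrt{n}$.
\end{proof}

\section{Rank of a parameterization}\label{sec:rank}
We first describe when two parameterizations have the same closure operators.
Then we give one lemma for upper bounds on the rank and one for lower bounds.

\begin{definition}
  Parameterizations $S$ and $T$ of $P$ are \emph{equivalent}, written
  $S \equiv T$, if the $S$-closure operators are exactly the $T$-closure
  operators. The \emph{rank} of $S$ is
  $\rk(S) = \min\{|T|-1;\, T \equiv S\}$.
\end{definition}

We write $[x]_S$ for the least $S$-closure system containing $x$. A
\emph{product} of members of $S$ is their composition, the empty product being
$\one$. We denote by $\overline{S}$ the set of pointwise infima of sets of
such products. It contains the constant map $\top$ as the empty infimum.

\begin{lemma}\label{le:basic}
  Let $S$ and $T$ be parameterizations of $P$.
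  \begin{enumerate}
  \item[\rm(i)] $\overline{S}$ is a parameterization closed under composition
    and pointwise infima, and $\overline{S} \equiv S$. If $S$ is commutative,
    then so is $\overline{S}$.
  \item[\rm(ii)] $[x]_S = \{g(x);\, g \in \overline{S}\}$ for every $x \in P$.
  \item[\rm(iii)] $S \equiv T$ iff $[x]_S = [x]_T$ for all $x \in P$. In that
    case, $h(x) \in [x]_S$ for all $h \in T$ and $x \in P$.
  \item[\rm(iv)] If $S$ is integral and $T \equiv S$, then $T$ is integral.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Products and pointwise infima of connections are connections, and they
  preserve each closure system which the given connections preserve. Moreover,
  $(\bigwedge_i g_i)(\bigwedge_j h_j) = \bigwedge_{i,j} g_ih_j$ for
  connections $g_i,h_j$. This proves (i). By (i), the right-hand side of (ii)
  is an $S$-closure system which contains $x$ and lies in every other such
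  system. A closure system $C$ is an $S$-closure system iff
  $[x]_S \subseteq C$ for all $x \in C$, which gives (iii). If $S$ is
  integral, then $y \geq x$ for all $y \in [x]_S$, so (iv) follows from (iii).
\end{proof}

\begin{remark}\label{rem:logic}
  Equivalence has a direct meaning in both applications considered
  in~\cite{Vy:Clo}.

  (a) By \cite[Theorems 6, 7, and 9]{Vy:Clo}, the $S$-closure operators on a
  finite lattice are exactly the operators $\cl_\Sigma$ of syntactic closure
  under theories $\Sigma$, and $\cl_\Sigma$ is the least of them with
  $b \leq \cl(a)$ for all $a \Rightarrow b \in \Sigma$. Hence, $S \equiv T$
  iff the $S$-inference and $T$-inference systems prove the same formulas from
  every theory. So $\rk(S)$ is the least number of rules ``from
  $a \Rightarrow b$ infer $f(a) \Rightarrow f(b)$'', with $f$ a lower adjoint,
  which must be added to Armstrong's rules to obtain $S$-provability.

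  (b) By \cite[Theorem 14]{Vy:Clo}, the fixed points of the operator induced
  by data form the least $S$-closure system containing the data. Hence,
  $S \equiv T$ iff the two parameterizations make the same formulas true in
  all data.
\end{remark}

\begin{lemma}\label{le:witness}
  Every parameterization $S$ has an equivalent subset $T$ with the following
  property. For each $g \in T \setminus \{\one\}$, there are a
  $(T \setminus \{g\})$-closure system $C_g$ and $x_g \in C_g$ such that
  $g(x_g) \notin C_g$.
\end{lemma}
\begin{proof}
  Take $T \subseteq S$ which is minimal under inclusion among the
  parameterizations equivalent to $S$. For $g \neq \one$, some
  $(T \setminus \{g\})$-closure system is then not a $T$-closure system, so it
  is not closed under $g$.
\end{proof}

The next lemma finds values which every equivalent parameterization must
produce by a single connection, without products or infima.

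\begin{lemma}\label{le:critical}
  Let $T \equiv S$ and $b \in [a]_S \setminus \{a,\top\}$. Suppose that $\top$
  is the only element of $[a]_S$ strictly above $b$, and that
  $b \notin [x]_S$ for all $x \in [a]_S \setminus \{a,b\}$. Then, $h(a) = b$
  for some $h \in T \setminus \{\one\}$.
\end{lemma}
\begin{proof}
  By the first assumption, $C = [a]_S \setminus \{b\}$ is a closure system. It
  contains $a$ and is a proper subset of $[a]_T$, so it is not a $T$-closure
  system. Take $h \in T$ and $x \in C$ with $h(x) \notin C$. Since
  $h(x) \in [x]_S \subseteq [a]_S$, we get $h(x) = b$. The second assumption
  now gives $x = a$.
\end{proof}

\section{General parameterizations}\label{sec:general}
We begin with arbitrary finite lattices, where the method is easiest to see.

\begin{theorem}\label{th:lattices}
  Let $M \geq 7$. Every parameterization of a lattice with $M$ elements has
  rank at most $\lfloor M^2/4\rfloor$. Some lattice with $M$ elements has a
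  parameterization of rank at least $\lfloor (M-3)^2/4\rfloor$.
\end{theorem}
\begin{proof}
  Take $T$ from Lemma~\ref{le:witness} and draw an arc from $x_g$ to $g(x_g)$
  for each $g \in T \setminus \{\one\}$. The arc of $g$ is the only arc which
  leaves $C_g$. Hence, the arcs are distinct and none of them can be replaced
  by a directed path of other arcs. Suppose that this digraph has $k$ strongly
  connected components. A component with $s$ vertices contains at most
  $2(s-1)$ arcs, because an incoming and an outgoing spanning tree with a
  common root already make it strongly connected. The remaining arcs form a
  simple triangle-free graph on the components, since a triangle in an acyclic
  digraph is transitive. By Mantel's theorem, there are at most $k^2/4$ of
  them. The total $2(M-k)+k^2/4$ is convex in $k$, and for $M \geq 7$ it is at
  most $M^2/4$ at both $k = 1$ and $k = M$.

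  For the lower bound, put $r = \lfloor (M-3)/2\rfloor$ and $s = M-3-r$.
  Consider the lattice whose order is generated by
  \[
    \bot < a_i < \top \quad (1 \leq i \leq r), \qquad
    \bot < b_0 < b_j < \top \quad (1 \leq j \leq s).
  \]
  Let $S$ consist of $\one$ and the $rs$ step maps with thresholds
  $\bot,a_i,\top$ and values $\bot,b_j,\top$, where $j \geq 1$. If $x$ is none
  of the $a_i$, then $[x]_S \subseteq \{\bot,x,\top\}$. Also, $[a_i]_S$
  contains no $a_{i'}$ with $i' \neq i$. Let $T \equiv S$. By
  Lemma~\ref{le:critical}, for all $i,j \geq 1$ there is $h \in T$ with
  $h(a_i) = b_j$. If the same $h$ also satisfied $h(a_{i'}) = b_{j'}$ with
  $i' \neq i$, then $h(\bot) = b_j \wedge b_{j'}$ would lie outside
  $[\bot]_S = \{\bot,\top\}$. Thus, $\rk(S) \geq rs$.
\end{proof}

We now turn to the lattices $L^n$ of graded sets of $n$ attributes. Here, the
upper bound improves by a factor of order $\sqrt{n}$.

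\begin{theorem}\label{th:gen_upper}
  Let $L$ be a lattice with $q \geq 2$ elements. Every parameterization of
  $L^n$ has an equivalent subset with at most $8q^{2n+2}/\sqrt{n}$
  non-identity connections.
\end{theorem}
\begin{proof}
  Take $T$ from Lemma~\ref{le:witness}. Fix $x \in L^n$, put
  $T_x = \{g \in T \setminus \{\one\};\, x_g = x\}$, and let $F$ be the set of
  infima of subsets of $\{g(x);\, g \in T_x\}$. Two distinct upper covers of
  an element $y$ have infimum $y$. Thus, each $y \notin F$ has at most one
  upper cover in $F$.

  Let $g \in T_x$. For every other $h \in T_x$, we have $h(x) \in C_g$, while
  $g(x) \notin C_g$. In particular, the values $g(x)$ are pairwise distinct.
  An element of $F$ strictly above $g(x)$ is an infimum of values $h(x)$ with
  $h \neq g$, so it belongs to $C_g$. As $C_g$ is closed under infima, $g(x)$
  has at most one upper cover in $F$. Lemma~\ref{le:thin} with $p = q$ gives
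  $|T_x| \leq 8q^{n+2}/\sqrt{n}$. Summing over $x$ finishes the proof.
\end{proof}

This proof uses each connection at one argument only. To match the bound, we
need a parameterization for which no connection can supply two of the required
values at once.

\begin{theorem}\label{th:gen_lower}
  Let $L$ be a lattice with $q \geq 2$ elements and a weight $w$, let
  $n \geq 3$, and put
  \[
    D = \{\langle a,b\rangle \in L^{n-2} \times L^{n-2};\,
    a \neq b \text{ and } w(a) = w(b)\}.
  \]
  There is a parameterization $S$ of $L^n$ which is a commutative monoid and
  satisfies $\rk(S) \geq |D|$. Moreover, $S$ has $2^{|D|}$ pairwise
  inequivalent submonoids.
\end{theorem}
\begin{proof}
  For $\langle a,b\rangle \in D$, the tuples $a$ and $b$ are incomparable, so
  neither is $\bot$ or $\top$. For $u \in L^{n-2}$, define elements of $L^n$
  by
  \[
    u^- = \langle\top,\bot,u\rangle, \qquad
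    u^+ = \langle\top,\top,u\rangle, \qquad
    u^\circ = \langle\bot,\bot,u\rangle,
  \]
  and put $t = \top^\circ$. For $\langle a,b\rangle \in D$, let $g_{a,b}$ be
  the step map with thresholds $\bot,a^-,a^+,\top$ and values
  $\bot,b^\circ,t,\top$. Let $z$ be the connection which sends every
  $x \neq \top$ to $\bot$. Put
  \[
    S = \{\one,z\} \cup \{g_{a,b};\, \langle a,b\rangle \in D\}.
  \]
  A non-identity member of $S$ sends each $x \neq \top$ to a tuple with first
  coordinate $\bot$, and it sends all such tuples to $\bot$. Hence, the
  product of any two non-identity members is $z$, and $S$ is a commutative
  monoid. Consequently, $[x]_S$ consists of the infima of values of members of
  $S$ at $x$. This yields the following facts for all $u \in L^{n-2}$:
  \begin{enumerate}
  \item[(a)] $[u^\circ]_S \subseteq \{\bot,u^\circ,\top\}$.
  \item[(b)] Each element of $[u^-]_S \setminus \{u^-,\top\}$ has the form
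    $v^\circ$ with $w(v) \leq w(u)$. Indeed, the values at $u^-$ are $u^-$,
    $\bot$, and those $b^\circ$ for which $\langle a,b\rangle \in D$ with some
    $a \leq u$.
  \item[(c)] $[u^+]_S \subseteq \{\bot, u^+ \wedge t, u^+, t, \top\}$, because
    $a^- \leq u^+$ implies $a^+ \leq u^+$.
  \end{enumerate}

  Let $T \equiv S$ and $\langle a,b\rangle \in D$. We have
  $b^\circ \in [a^-]_S$. By (b) and $b \nleq a$, only $\top$ lies strictly
  above $b^\circ$ in $[a^-]_S$. The other assumption of
  Lemma~\ref{le:critical} follows from (a), (b), and $[\top]_S = \{\top\}$.
  Thus, some $h \in T \setminus \{\one\}$ satisfies $h(a^-) = b^\circ$.

  Suppose that the same $h$ satisfies $h(c^-) = d^\circ$ for
  $\langle c,d\rangle \in D$. We have $b^\circ \leq h(a^+) \in [a^+]_S$. Since
  $b \nleq a$, (c) gives $h(a^+) \geq t \geq d^\circ$. Therefore,
  \[
    h\bigl((a \wedge c)^-\bigr) = h(a^+ \wedge c^-)
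    = h(a^+) \wedge d^\circ = d^\circ.
  \]
  Now, (b) yields $w(c) = w(d) \leq w(a \wedge c)$, which means $c \leq a$. By
  symmetry, $a = c$, and then $b = d$. Distinct pairs in $D$ thus require
  distinct members of $T$, proving $\rk(S) \geq |D|$.

  Finally, each $D' \subseteq D$ gives a submonoid
  $S' = \{\one,z\} \cup \{g_{a,b};\, \langle a,b\rangle \in D'\}$. Let
  $\langle a,b\rangle \in D$. As only $\top$ lies strictly above $b^\circ$ in
  $[a^-]_S$, we have $b^\circ \in [a^-]_{S'}$ iff some member of $S'$ sends
  $a^-$ to $b^\circ$. This means that $\langle a',b\rangle \in D'$ for some
  $a' \leq a$, and $w(a') = w(b) = w(a)$ forces $a' = a$. Hence, $D'$ is
  determined by the equivalence class of $S'$.
\end{proof}

\begin{corollary}\label{cor:general}
  Let $L$ be a fixed lattice with $q \geq 2$ elements. The largest rank of a
  parameterization of $L^n$ is $\Theta(q^{2n}/\sqrt{n})$. For $q = 2$, the
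  number of equivalence classes of parameterizations is
  $2^{\Theta(4^n/\sqrt{n})}$. Both assertions remain true for
  parameterizations which are commutative monoids.
\end{corollary}
\begin{proof}
  By Lemma~\ref{le:levels},
  $|D| = \sum_d N_d^2 - q^{n-2} = \Omega(q^{2n}/\sqrt{n})$. So
  Theorem~\ref{th:gen_lower} gives both lower bounds, and
  Theorem~\ref{th:gen_upper} gives the upper bound on the rank. For $q = 2$,
  an equivalence class is determined by the $2^n$ closure systems $[x]_S$. By
  a theorem of Alekseev~\cite{Al}, see also~\cite{Pi}, the binary logarithm of
  the number of closure systems on an $n$-element set is
  $(1+o(1))\binom{n}{\lfloor n/2\rfloor} = O(2^n/\sqrt{n})$.
\end{proof}

\section{Integral parameterizations}\label{sec:integral}
Parameterizations induced by hedges are both commutative and integral. By
Corollary~\ref{cor:general}, commutativity alone does not lower the order of
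the largest rank. We show that integrality does, and that for integral
parameterizations commutativity lowers it further. In this section,
$L = \{0,1,\ldots,q-1\}$ is a chain with $q \geq 2$, so its greatest degree is
$\top = q-1$.

\subsection{Principal maps}
Let $E$ be the set of isotone maps $g\colon L \to L$ with $g(a) \geq a$ for
all $a$. Under composition, $E$ is known as the Catalan monoid, see,
e.g.,~\cite{GuVo}. Each tuple in $E^n$, acting coordinatewise, is a connection
in $L^n$ which is pointwise above $\one$. Conversely, let $g \geq \one$ be a
connection in $L^n$. Write $x = \bigwedge_i x^{(i)}$, where $x^{(i)}$ has
$x_i$ in coordinate $i$ and $\top$ elsewhere. Then, $g(x^{(i)})$ also has
$\top$ outside coordinate $i$, so $g(x)_i = g(x^{(i)})_i$ depends only on
$x_i$. Hence, the integral parameterizations of $L^n$ are the subsets of $E^n$
which contain $\one$.

\begin{definition}
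  A set $A \subseteq E$ is \emph{closed} if it contains $\one$ and the
  constant map $\top$ and is closed under composition and pointwise minima. A
  degree $a \in L$ is a \emph{test point} of $\gamma \in A$ if
  \[
    g(a) \geq \gamma(a) \text{ implies } g \geq \gamma
  \]
  for all $g \in A$. A member of $A$ is \emph{principal} if it has a test
  point. The ordered set of principal members of $A$ is denoted by
  $\Gamma(A)$.
\end{definition}

For $a,b \in L$, let $\pi^A_{a,b}$ be the least $g \in A$ with $g(a) \geq b$.
It is principal with test point $a$. Conversely, if $a$ is a test point of
$\gamma$, then $\gamma = \pi^A_{a,\gamma(a)}$. In particular, $\gamma(a) > a$
unless $\gamma = \one$. Both $\one$ and the constant map $\top$ are principal,
so $\Gamma(A)$ is not an antichain.

The next two theorems show that the number of principal maps determines the
largest rank.

\begin{theorem}\label{th:int_upper}
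  Let $A_1,\ldots,A_n \subseteq E$ be closed. Every parameterization
  $S \subseteq A_1 \times \cdots \times A_n$ satisfies
  \[
    \rk(S) \leq \frac{8|E|^3}{\sqrt{n}} \prod_{i=1}^n |\Gamma(A_i)|.
  \]
\end{theorem}
\begin{proof}
  Put $p = |E|$ and $\Gamma = \prod_i \Gamma(A_i)$. Note that
  $\overline{S} \subseteq \prod_i A_i$. For $\gamma \in \Gamma$, let
  $\kappa(\gamma)$ be the least $g \in \overline{S}$ with $g \geq \gamma$. The
  map $\kappa$ is isotone. Put
  \[
    U(\gamma) = \{\langle i,\eta\rangle;\, \eta \in \Gamma(A_i)
    \text{ and } \gamma_i < \eta \leq \kappa(\gamma)_i\}.
  \]
  If $\gamma'$ is an upper cover of $\gamma$ in direction $j$, then
  \begin{align}
    \langle i,\eta\rangle \in U(\gamma) \text{ and } i \neq j
    \text{ imply } \langle i,\eta\rangle \in U(\gamma').
    \label{eqn:persist}
  \end{align}
  For $0 \leq k < p$, let $F_k = \{\gamma \in \Gamma;\, |U(\gamma)| \leq k\}$.
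  If $\gamma \notin F_k$, choose $k+1$ pairs in $U(\gamma)$.
  By~\eqref{eqn:persist}, the direction of any upper cover of $\gamma$ in
  $F_k$ occurs in one of these pairs. Hence, $\gamma$ is thin for $F_k$, and
  Lemma~\ref{le:thin} applies to $F_k$. Let $B$ consist of all $\gamma$ which,
  for some $k<p$, belong to $F_k$ and are thin for $F_k$. Then,
  $|B| \leq 8p^3|\Gamma|/\sqrt{n}$. We prove that
  $T = \{\one\} \cup \{\kappa(\gamma);\, \gamma \in B\}$ is equivalent to $S$.

  Since $T \subseteq \overline{S}$, we have $[x]_T \subseteq [x]_S$.
  Conversely, let $y = g(x)$ with $g \in \overline{S}$. It suffices to find,
  for each coordinate $e$, some $h \in T$ with $h(x) \geq y$ and
  $h(x)_e = y_e$, because $y$ is then the infimum of these values.

  Define $\gamma^0 \in \Gamma$ by $\gamma^0_i = \pi^{A_i}_{x_i,y_i}$. From
  $\gamma^0 \leq \kappa(\gamma^0) \leq g$ we get $\kappa(\gamma^0)(x) = y$. We
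  can therefore choose $\gamma \in \Gamma$ which is maximal subject to
  \[
    \gamma \geq \gamma^0, \qquad \gamma_e = \gamma^0_e, \qquad
    \kappa(\gamma)(x)_e = y_e.
  \]
  The connection $h = \kappa(\gamma)$ has the required value at $x$, and it
  remains to show $\gamma \in B$.

  Suppose that $\langle i,\eta\rangle \in U(\gamma)$ with $i \neq e$.
  Replacing $\gamma_i$ by $\eta$ gives a larger tuple which is still below
  $\kappa(\gamma)$, and so has the same value of $\kappa$. This contradicts
  maximality. Thus, all pairs in $U(\gamma)$ have first component $e$, and
  $k = |U(\gamma)| < p$.

  Let $\gamma'$ be an upper cover of $\gamma$ in a direction other than $e$.
  By~\eqref{eqn:persist}, $U(\gamma) \subseteq U(\gamma')$. By maximality,
  $\kappa(\gamma')(x)_e > y_e$. Hence, $\eta = \pi^{A_e}_{x_e,y_e+1}$
  satisfies $\eta \leq \kappa(\gamma')_e$ and $\eta \nleq \kappa(\gamma)_e$.
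  As $\gamma_e = \pi^{A_e}_{x_e,y_e} \leq \kappa(\gamma)_e$, we also have
  $\gamma_e < \eta$. So $\langle e,\eta\rangle \in U(\gamma') \setminus
  U(\gamma)$, and $\gamma' \notin F_k$. Therefore, $\gamma \in F_k$ is thin
  for $F_k$, i.e., $\gamma \in B$.
\end{proof}

\begin{theorem}\label{th:int_lower}
  Let $q \geq 3$, $n \geq 2$, and let $A \subseteq E$ be closed. There is an
  integral parameterization $S$ of $L^n$ with
  \[
    \rk(S) \geq \frac{|\Gamma(A)|^{n-2}}{4\sqrt{n}}.
  \]
  If $A$ is commutative, then so is $S$.
\end{theorem}
\begin{proof}
  Put $m = n-1$ and number the coordinates $0,\ldots,m$. Fix a weight $w$ on
  $\Gamma(A)$ and a test point $\tau(\eta)$ of each $\eta \in \Gamma(A)$. Let
  $D$ be a largest set of tuples in $\Gamma(A)^m$ with a common weight $d$.
  Only the tuple of identities has weight $0$, so we may assume $d>0$. By
  Lemma~\ref{le:levels}, it suffices to obtain $\rk(S) \geq |D|$. Define
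  $s \in E$ by $s(a) = \min(a+1,q-1)$ and put
  \[
    S = \{\one\} \cup \{\langle s,\gamma\rangle;\, \gamma \in D\}.
  \]
  This parameterization is integral, and it is commutative if $A$ is.

  Coordinate $0$ counts factors: a product of $j$ non-identity members of $S$
  acts there as $s^j$. Each $y \in [x]_S$ is an infimum of values of products
  at $x$. If $y_0 < \top$, one of these values has coordinate $0$ equal to
  $y_0$. Since $q \geq 3$, we have $1<\top$, and we obtain:
  \begin{enumerate}
  \item[(a)] If $y \in [x]_S$ and $y_0 = x_0 \leq 1$, then $y = x$.
  \item[(b)] If $y \in [x]_S$, $x_0 = 0$, and $y_0 = 1$, then
    $y \leq \langle s,\gamma\rangle(x)$ for some $\gamma \in D$.
  \end{enumerate}

  Let $T \equiv S$. By Lemma~\ref{le:basic}\,(iv), $T \subseteq E^n$. Call
  $h \in T$ \emph{active} if $h_i \neq \one$ for some $i \geq 1$. By (a), an
  active $h$ satisfies $h_0(0) \geq 1$ and $h_0(1) \geq 2$. For
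  $\delta \in \Gamma(A)^m$, put
  $x_\delta = \langle 0,\tau(\delta_1),\ldots,\tau(\delta_m)\rangle$, and say
  that $h \in T$ \emph{serves} $\delta$ if
  \[
    h_0(0) = 1 \quad\text{and}\quad
    h_i(\tau(\delta_i)) \geq \delta_i(\tau(\delta_i))
    \text{ for } i = 1,\ldots,m.
  \]

  First, every $\gamma \in D$ is served by some $h \in T$. The tuple
  $y = \langle s,\gamma\rangle(x_\gamma)$ belongs to $[x_\gamma]_T$ and has
  $y_0 = 1$. So some product $g$ of members of $T$ satisfies
  $g(x_\gamma) \geq y$ and $g_0(0) = 1$. Since $d>0$, some $\gamma_i$ is not
  the identity and hence moves its test point. Thus, $g$ has an active factor
  $h$. Two active factors would give $g_0(0) \geq 2$, so there is exactly one.
  Therefore, $h_i = g_i$ for $i \geq 1$ and $1 \leq h_0(0) \leq g_0(0) = 1$,
  i.e., $h$ serves $\gamma$.

  Second, if $h \in T$ serves $\delta \in \Gamma(A)^m$, then
  $w(\delta) \leq d$. Indeed, (b) applied to $h(x_\delta) \in [x_\delta]_S$
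  gives $\gamma \in D$ with
  $\gamma_i(\tau(\delta_i)) \geq \delta_i(\tau(\delta_i))$ for all $i \geq 1$.
  By the definition of test points, $\gamma \geq \delta$.

  Now suppose that $h$ serves distinct $\gamma,\gamma' \in D$. Let $\delta_i$
  be whichever of $\gamma_i,\gamma'_i$ has the greater weight. Then, $h$
  serves $\delta$. As $w$ is injective on $\Gamma(A)$, we have
  $w(\delta) > (w(\gamma)+w(\gamma'))/2 = d$, a contradiction. Hence, $T$ has
  at least $|D|$ non-identity members.
\end{proof}

\begin{corollary}\label{cor:integral}
  For a fixed chain $L$ with $q \geq 3$ elements, the largest rank of an
  integral parameterization of $L^n$ is $\Theta(\rho^n/\sqrt{n})$, where
  $\rho = \binom{q}{2}+1$.
\end{corollary}
\begin{proof}
  For $a<b$, the map $\pi^E_{a,b}$ sends $a,\ldots,b$ to $b$ and fixes all
  other degrees. For $a \geq b$, it is $\one$. Thus, $|\Gamma(E)| = \rho$.
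  Apply Theorems~\ref{th:int_upper} and~\ref{th:int_lower} with
  $A_i = A = E$.
\end{proof}

\begin{remark}\label{rem:crisp}
  The assumption $q \geq 3$ is needed. For $q = 2$ and $n \geq 2$, the largest
  rank of an integral parameterization is exactly $n$. This is a form of the
  classical bound for embeddings of ordered sets into cubes, cf.~\cite{Tr}.
  The connections in question are the maps $X \mapsto X \cup Z$ on subsets of
  $Y = \{y_1,\ldots,y_n\}$. By Lemma~\ref{le:basic}, two families of sets $Z$
  give equivalent parameterizations iff they generate the same lattice of sets
  with bounds $\emptyset$ and $Y$. Such a lattice is generated by $n$ sets,
  namely, its least members containing $y_1,\ldots,y_n$, respectively.

  For the lower bound, take the lattice of down-sets of the order which
  consists of a chain $y_1 < \cdots < y_{n-1}$ and an isolated point $y_n$.
  Put $y_{n+1} = y_1$. For each $i$, some down-set contains $y_i$ and omits
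  $y_{i+1}$, so some generator does. This generator meets the chain in $i$
  elements if $i<n$ and in no element if $i = n$. Hence, $n$ non-empty
  generators are required.
\end{remark}

\subsection{Parameterizations which are residuated lattices}
Suppose that $S$ is commutative and integral. By Lemma~\ref{le:basic}, so is
the equivalent parameterization $\overline{S}$. It is a complete lattice under
$\leqslant$ whose suprema are pointwise infima, and composition distributes
over them. Thus, $\overline{S}$ is a complete (commutative integral)
residuated lattice with the order and multiplication used in
\cite[Theorem~25]{Vy:Clo}. Up to equivalence, the parameterizations with this
structure are therefore exactly the commutative integral ones.

It remains to count the principal members of a commutative closed set. The
first step of the next proof parallels the module-theoretic approach to
Schur's theorem~\cite{Gu}, in which commuting maps are determined by their
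values on generators. That step alone gives $\lfloor q^2/4\rfloor+1$, and the
second step uses the order of $L$ to obtain the exact value.

\begin{theorem}\label{th:schur}
  Let $q \geq 3$. The largest value of $|\Gamma(A)|$ over commutative closed
  sets $A \subseteq E$ is $\sigma = \lfloor (q-1)^2/4\rfloor + 2$.
\end{theorem}
\begin{proof}
  Let $A$ be commutative and closed. Put
  \[
    H = \{g(a);\, g \in A,\ a \in L, \text{ and } g(a) > a\},
    \qquad N = L \setminus H, \qquad t = |N|.
  \]
  Note that $\top \in H$ and that $g(a) \in \{a\} \cup H$ for all $g \in A$
  and $a \in L$. The \emph{label} of a principal $\gamma \neq \one$ is the
  pair $\langle a,\gamma(a)\rangle$, where $a$ is the least test point of
  $\gamma$. A label determines its map, so we have to show that there are at
  most $\lfloor (q-1)^2/4\rfloor+1$ labels.

  First, every label $\langle a,\gamma(a)\rangle$ lies in $N \times H$. We
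  know that $\gamma(a)>a$, so $\gamma(a) \in H$. Suppose that $a = g(a')$ with
  $g \in A$ and $a'<a$. If $h \in A$ and $h(a') \geq \gamma(a')$, then
  \[
    h(a) = g(h(a')) \geq g(\gamma(a')) = \gamma(a),
  \]
  and so $h \geq \gamma$. This makes $a'$ a smaller test point, which is
  impossible. Hence, $a \in N$.

  If $H = \{\top\}$, there are at most $q-1$ labels, and
  $q-1 \leq \lfloor (q-1)^2/4\rfloor+1$ because $(q-3)^2 \geq 0$. So assume
  that $\beta = \min H < \top$. We show that at least $t-1$ pairs in
  $N \times H$ are not labels. The number of labels is then at most
  \[
    t(q-t)-(t-1) = t(q-1-t)+1 \leq \lfloor (q-1)^2/4\rfloor+1.
  \]
  If no label has second component $\beta$, we are done. Otherwise, let these
  labels be $\langle a_j,\beta\rangle$ with $a_0 < \cdots < a_r$, and let
  $\gamma_0,\ldots,\gamma_r$ be their maps. Exactly $t-r-1$ pairs in
  $N \times \{\beta\}$ are not labels, and we need $r$ more such pairs in
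  $N \times (H \setminus \{\beta\})$.

  If $a<a_j$, then $\gamma_j(a) \leq \beta$, so $\gamma_j(a)$ is $a$ or
  $\beta$. In the latter case, $a$ would be a smaller test point of
  $\gamma_j$. Thus, $\gamma_j$ fixes every $a<a_j$. For $j \geq 1$, it also
  fixes $\beta$, because
  \[
    \gamma_j(\beta) = \gamma_j(\gamma_0(a_0)) = \gamma_0(\gamma_j(a_0))
    = \gamma_0(a_0) = \beta.
  \]
  For each $j = 1,\ldots,r$, we distinguish two cases.

  \emph{Case 1: $\gamma_j$ moves some $b \in H$.} Then, $b \neq \beta$. For
  any $h \in A$, the degree $h(a_{j-1})$ is fixed by $\gamma_j$, since
  $a_{j-1}$ is fixed and the maps commute. So $h(a_{j-1}) \neq b$, and
  $\langle a_{j-1},b\rangle$ is not a label.

  \emph{Case 2: $\gamma_j$ fixes every element of $H$.} We claim that
  $\langle a_j,\top\rangle$ is not a label. For all $h \in A$, commutativity
  gives
  \begin{align}
    \gamma_j(h(a_j)) = h(\beta) = \gamma_0(h(a_0)).
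    \label{eqn:comm}
  \end{align}
  Suppose that $\eta$ has label $\langle a_j,\top\rangle$.
  By~\eqref{eqn:comm}, $\gamma_0(\eta(a_0)) = \top$. Let $h \in A$ satisfy
  $h(a_0) \geq \eta(a_0)$. By~\eqref{eqn:comm} again,
  $\gamma_j(h(a_j)) = \top$. Since $\gamma_j(a_j) = \beta < \top$, we have
  $h(a_j) \neq a_j$. So $h(a_j)$ lies in $H$ and is fixed by $\gamma_j$. It
  follows that $h(a_j) = \top$ and $h \geq \eta$. Hence, $a_0<a_j$ is a test
  point of $\eta$, a contradiction.

  From $\gamma_j(a_{j+1}) \geq \beta$ we get $\gamma_j \geq \gamma_{j+1}$.
  Therefore, for some $0 \leq k \leq r$, Case~1 holds for $1 \leq j \leq k$
  and Case~2 holds for $k < j \leq r$. The pairs we have found have first
  components $a_0,\ldots,a_{k-1}$ and $a_{k+1},\ldots,a_r$, so they are $r$
  distinct pairs. This proves $|\Gamma(A)| \leq \sigma$.

  To see that the bound is attained, put $t = \lfloor (q-1)/2\rfloor \geq 1$
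  and
  \[
    A = \{\one\} \cup \{g \in E;\, g(0) \geq t \text{ and } g(t) = \top\}.
  \]
  The product of any two non-identity members is the constant map $\top$, and
  $A$ is closed under pointwise minima. So $A$ is commutative and closed. For
  $a < t \leq b$, we have
  \[
    \pi^A_{a,b}(x) =
    \begin{cases}
      t, &\text{if } x<a, \\
      b, &\text{if } a \leq x < t, \\
      \top, &\text{if } x \geq t.
    \end{cases}
  \]
  The $t(q-1-t)$ maps with $b>t$ are pairwise distinct and differ from both
  $\pi^A_{0,t}$ and $\one$. Hence, $|\Gamma(A)| \geq t(q-1-t)+2 = \sigma$.
\end{proof}

\begin{corollary}\label{cor:reslat}
  Let $L$ be a fixed chain with $q \geq 3$ elements. The largest rank of a
  parameterization of $L^n$ which is a complete commutative integral
  residuated lattice under $\leqslant$ and composition is
  $\Theta(\sigma^n/\sqrt{n})$.
\end{corollary}
\begin{proof}
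  If $S$ is commutative and integral, then each
  $A_i = \{g_i;\, g \in \overline{S}\}$ is commutative and closed.
  Theorems~\ref{th:int_upper} and~\ref{th:schur} give the upper bound. For the
  lower bound, apply Theorem~\ref{th:int_lower} to a commutative closed $A$
  with $|\Gamma(A)| = \sigma$ and replace the resulting $S$ by
  $\overline{S}$.
\end{proof}

\begin{remark}
  The parameterization induced by an idempotent hedge has at most $q$ members
  \cite[Corollary~2]{Vy:Clo}. A wider family is obtained by multiplying each
  attribute by its own degree \cite[Example~1\,(d)]{Vy:Par}. Such a
  parameterization has at most $q^n$ members, even if each attribute uses its
  own multiplication on $L$. For $q \geq 5$, we have $\sigma>q$. For these
  chains and all large $n$, Corollary~\ref{cor:reslat} thus provides a
  residuated lattice of connections which is not equivalent to any
  parameterization of this kind.
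\end{remark}

\section{Conclusion}\label{sec:concl}
We have determined, up to factors which depend only on the finite lattice of
degrees, how many connections a parameterization may require. By
Remark~\ref{rem:logic}, this is also the number of additional rules which the
inference systems of~\cite{Vy:Clo} may require. In the worst case it is
exponential in the number of attributes, whichever equivalent connections are
chosen. On chains with at least three degrees, integrality and the residuated
structure shared with hedges lower the base from $q^2$ to $\binom{q}{2}+1$ and
$\lfloor (q-1)^2/4\rfloor+2$, respectively, and no further.

Two questions remain open. First, we have not determined the leading constants
for $L^n$, even when $q = 2$. Second, Section~\ref{sec:integral} uses the
linear order of degrees, and we do not know the corresponding growth rates for
integral parameterizations over general finite lattices.

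\end{document}
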